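\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=2pt,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vstar}{v^{\star}}
\newcommand{\lstar}{\lambda^{\star}}

\title{Beyond One Half: Optimal Robustness Factors\\ for Reusable Public Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider sharing $L$ identical reusable units without money. Each agent has a fair share and private demands that are i.i.d.\ across rounds and last up to $k$ rounds. Banerjee, Fikioris and Tardos gave a pseudo-market in which every agent can secure half of her \emph{ideal utility} whatever the others do. They proved that one half is tight for a single unit, in the limit of many agents and long demands.

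We give pseudo-markets that attain the optimal factor, as the horizon grows, for every $L$, every $k$ and every vector of shares. They need no priors, but ask each agent for one initial declaration about the lengths of her requests. For one unit we find the factor explicitly and attain it with an efficient deterministic mechanism, with no worse error term than before. Its worst case over shares is $\big(1+\frac{1}{k(e^{1/k}-1)}\big)^{-1}>\frac12$. For $L$ units we match any coordinator who sees all current demands. The worst case over shares and durations is exactly the Erlang acceptance probability $1-\sqrt{2/(\pi L)}+O(1/L)$, which is already $3/5$ for two units, and we attain this value in polynomial time. The relative error of our multi-unit mechanisms is $O\big((nk^2\log T/T)^{1/3}\big)$ for $n$ agents and $T$ rounds.
\end{abstract}

\section{Introduction}

This paper asks how much a researcher can be promised when she shares instruments with colleagues whose behavior she cannot predict. Think of a facility that runs a few identical sequencers for many laboratories. Its manager faces four difficulties:
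\begin{itemize}
\item \emph{Limited capacity:} there are fewer machines than laboratories.
\item \emph{Private and perishable demands:} only a laboratory knows what today's sample is worth, and the sample will not keep.
\item \emph{Long reservations:} a run can take several days and cannot be interrupted, so each decision restricts the next ones.
\item \emph{No money and no trust:} the manager cannot charge fees, and laboratories may exaggerate, collude or act erratically.
\end{itemize}

Banerjee, Fikioris and Tardos~\cite{BFT23} modeled this problem. Following~\cite{GBI21}, they compare each agent with her \emph{ideal utility}, the rate at which she would collect value if she were alone but limited to her share of the capacity. Their main theorem says that in a first-price auction with artificial credits and a reserve price, every agent can secure half of this benchmark against arbitrary behavior of the others.

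Their matching impossibility result uses one unit, and lets both the number of agents and the duration of demands tend to infinity. Yet their guarantee does not improve when demands last at most two rounds, or when the same small agents share a hundred machines. We show that one can do better in both cases, and we find how much better.

\subsection{Overview of results and techniques}

There are $n$ agents with shares $\alpha=(\alpha_1,\dots,\alpha_n)$, $L$ units and $T$ rounds. Demands are i.i.d.\ across rounds and last at most $k$ rounds. A mechanism has \emph{robustness factor} $\lambda$ if every agent $i$, with ideal utility $\vstar_i$, can secure expected utility $(\lambda-o(1))\vstar_iT$ as $T\to\infty$. To our knowledge, the best factor known for multi-round demands is $1/(2-\alpha_{\min})$, for any $L$~\cite{BFT23,FBT25}. It tends to $1/2$ with the smallest share $\alpha_{\min}$ tending to zero.

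Our mechanisms know $T$ and $k$ but not the agents' distributions. Unlike that of~\cite{BFT23}, they begin by asking each agent how long her requests will be: a single number if $L=1$, and a distribution on $\{0,\dots,k\}$ in general. An agent's guarantee holds even if all the other declarations are false. Two constants appear in the results:
\begin{equation}\label{eq:constants}
\rho_k=\Big(1+\frac{1}{k(e^{1/k}-1)}\Big)^{-1},
\qquad
\xi_L=\frac{\sum_{j=0}^{L-1}L^j/j!}{\sum_{j=0}^{L}L^j/j!}.
\end{equation}
We have $\rho_2\approx0.565$, $\rho_3\approx0.543$ and $\rho_k=\frac12+\frac1{8k}+O(k^{-2})$. The number $\xi_L$ is the acceptance probability of an Erlang loss system with $L$ servers and load $L$. Thus $\xi_1=\frac12$, $\xi_2=\frac35$, $\xi_{10}\approx0.785$ and $\xi_L=1-\sqrt{2/(\pi L)}+O(1/L)$.

\begin{itemize}
\item For one unit, Section~\ref{sec:single} gives a deterministic polynomial-time mechanism in which agent $i$ secures
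\[
\vstar_iT\Big(\lambda_1(\alpha,k)-\frac{5k}{\alpha_i\sqrt T}\Big)
\]
(Theorem~\ref{thm:single}). The factor $\lambda_1(\alpha,k)$ is explicit, at least $\rho_k$, and strictly above $1/(2-\alpha_{\min})$. This improves the factor in the main theorem of~\cite{BFT23} for all shares and all $k$, and keeps the order of its error term.

\item Section~\ref{sec:hard} shows that no mechanism beats $\lambda_1(\alpha,k)$, for any $\alpha$ and $k$ (Theorem~\ref{thm:hard}).

\item For $L$ units, Section~\ref{sec:multi} gives a polynomial-time mechanism with factor $\xi_L$ (Theorem~\ref{thm:multi}). For every $L$, this is the best factor that holds for all shares and durations (Theorem~\ref{thm:erlang}). With unlimited computation, the same design attains the optimal factor for each particular $\alpha$, $L$ and $k$. We identify that factor with the one achievable by an informed coordinator, but have no closed form for it when $L\ge2$. The relative error of both multi-unit mechanisms is $O\big((nk^2\log T/T)^{1/3}\big)$.
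\end{itemize}

To see why new prices are needed, consider a flat price $r$ per round. It lets the other agents fill the system for about a $1/r$ fraction of the time, and lets our agent afford a $1/r$ fraction of her share. These two effects balance at one half, whatever $L$ is.

With one unit we therefore control two things separately. Credits pay only for the rounds of a reservation \emph{after the first}, which ensures that the unit is free often enough. Conflicts in a free round are settled by priorities, updated so that simultaneous requests by a coalition do no more harm than independent ones.

With several units, the harm done by a request depends on when all the current reservations end. We fix an allocation plan that would work if all declarations were true, and maintain a forecast of how far that plan will fall short. Each agent pays the logarithm of the factor by which her request changes the forecast. For a truthful agent these factors have mean one, so $\ln T$ credits are enough. Budgets this small limit the damage that all the others can do together.

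\subsection{Paper Outline}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:setting} and~\ref{sec:ideal} set up the model and the benchmarks. Sections~\ref{sec:single} and~\ref{sec:hard} treat one unit. Section~\ref{sec:multi} treats several units, with three proofs left to Appendix~\ref{sec:app}.

\section{Related Literature}\label{sec:related}

We draw on three lines of work: robust guarantees relative to ideal utility, mechanisms that charge for externalities, and loss systems.

Gorokh, Banerjee and Iyer~\cite{GBI21} introduced ideal utility for one unit and single-round demands, and proved the factor $1/2$. This was raised to $2-\sqrt2$~\cite{LHFBT25} and then to $5/8$~\cite{LFBT26}, while~\cite{LBFT26} used Border's theorem~\cite{Bor91} to obtain the optimal fraction at equilibrium. As noted in~\cite{LOFBT26}, the results of Cs\'oka~\cite{Cso25,Cso26} imply the optimal worst-case robustness factor $1-1/e$. The value $\rho_1=1-1/e$ is therefore not new. For multi-round demands, the model and the factor $1/2$ come from~\cite{BFT23}, and~\cite{FBT25} recovers this factor with dynamic max-min fairness. The upper bound $\rho_k$ is implicit in the proof of \cite[Theorem~6.1]{BFT23}, whose instance we generalize. Our contribution is to attain it.

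That an honest agent can be protected by checking reports against their expected statistics goes back to Jackson and Sonnenschein~\cite{JS07} and, for Markovian types, to Escobar and Toikka~\cite{ET13}. The Guaranteed Utility Mechanism of Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{CLRT23} reads reports one at a time and charges each for its effect on the anticipated payoffs of others. Cs\'oka~\cite{Cso25} lets agents declare their own priors. Both of our mechanisms use these two ideas.

Closest in method is the work of Lin, Onyeze, Fikioris, Banerjee and Tardos~\cite{LOFBT26}. They estimate pairwise externalities by simulation, and so match an informed planner in a single-server queue with equal shares and one-round jobs. We take the use of simulation from them, and we do not claim the general principle that a robust mechanism can match a planner. Their analysis relies on fast mixing, whereas our dynamics depend on duration distributions that adversaries declare. We instead keep one multiplicative account per agent, which needs no mixing bound. Such accounts are akin to the likelihood ratios with which Alon et al.~\cite{AGHSS22} identify a deviating player. Our single-unit priorities are an application of Blackwell approachability~\cite{Bla56}.

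Without incentives, Erlang's formula is a familiar approximation ratio for reusable resources~\cite{LR10}. Aminian, Niazadeh and Nuti~\cite{ANN26} show that $\xi_L$ is the optimal selectability of stationary contention resolution for uniform matroids, and apply this to reusable products with Poisson arrivals. Our Lemma~\ref{lem:static} is essentially their result, and we include a proof for completeness. We also borrow their device of starting from a simulated stationary state.

\section{Sharing Reusable Units -- Basic Setting}\label{sec:setting}

We use the model of~\cite{BFT23}. A principal has $L$ identical units for $T$ rounds. There are $n\ge2$ agents, with shares $\alpha_i>0$ that sum to $1$. In round $t$, agent $i$ privately draws a type $(V_i[t],K_i[t])$ from a distribution $\mathcal F_i$, independently across agents and rounds. The value $V_i[t]$ is nonnegative and bounded, and the duration $K_i[t]$ lies in $\{1,\dots,k\}$. The principal knows $T$, $k$ and the shares. Agent $i$ knows $\mathcal F_i$.

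In each round the agents send messages simultaneously. The principal may then give free units to agents, each for an interval that starts in this round and ends by round $T$. Reservations cannot be interrupted, and an agent holds at most one unit at a time. Agent $i$ earns $V_i[t]K_i[t]$ if she receives in round $t$ a reservation of length at least $K_i[t]$. Otherwise that demand is lost. Her total utility is denoted $U_i$.

When we say that a guarantee holds \emph{whatever the others do}, the other agents may collude, know $\mathcal F_i$, and see everything that happened in earlier rounds. They do not see agent $i$'s current or future types, her private coins for those rounds, or random draws that the principal has yet to make. Declarations are made before any type is drawn, and our proofs condition on them. Running times count operations on real numbers and coin tosses.

\section{Benchmarks: The Ideal Utility and the Coordinator's Factor}\label{sec:ideal}

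A \emph{request rule} maps a type $(V,K)$, possibly at random, to a requested length $D\in\{0,\dots,k\}$, where $0$ means no request. Let $G=VK\,\one[D\ge K]$ be the gain if the request is granted, and let $z=\E[\max\{D,1\}]\le k$. An agent with a unit to herself makes one decision every $z$ rounds on average. She thus earns $\E[G]/z$ per round and holds the unit for a fraction $\E[D]/z$ of the time. Put $\beta_i=\min\{1,L\alpha_i\}$.

\begin{definition}[Ideal utility {\cite[Sections 4.1 and 7.1]{BFT23}}]
The ideal utility $\vstar_i$ is the maximum of $\E[G]/z$ over request rules with $D\in\{0,K\}$ and $\E[D]\le\beta_iz$, where $(V,K)\sim\mathcal F_i$.
\end{definition}

It helps to have agents use their shares exactly.

\begin{lemma}\label{lem:pad}
Agent $i$ has a request rule with $\E[D]=\beta_iz$ and $\E[G]\ge\vstar_iz$.
\end{lemma}

\begin{proof}
Take an optimal rule, and replace $D=0$ by $D=1$ with some probability. This leaves $z$ unchanged and does not lower $G$. As the probability goes to $1$, $\E[D]$ rises continuously to $z\ge\beta_iz$.
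\end{proof}

We call this her \emph{ideal rule}. Our second benchmark measures what is possible without incentive problems. A \emph{coordinator} knows all distributions and allocates with knowledge of all current and past types.

\begin{definition}[Coordinator's factor]
Let $\lstar(\alpha,L,k)$ be the supremum of the numbers $\lambda$ with the following property. For all $\mathcal F_1,\dots,\mathcal F_n$ there are arbitrarily large $T$ for which some coordinator achieves $\E[U_i]\ge\lambda\vstar_iT$ for every $i$.
\end{definition}

A coordinator can simulate a mechanism together with the agents' robust strategies. Hence no mechanism has a robustness factor above $\lstar$. The instance in which every type is $(1,1)$ shows that $\lstar\le1$.

\section{A Single Reusable Resource: Optimal Robustness Guarantees}\label{sec:single}

Throughout this section $L=1$, so $\beta_i=\alpha_i$. For the ideal rule of agent $i$, let $q_i=\Pr[D>0]$ and $\kappa_i=\E[D\mid D>0]\in[1,k]$. Her \emph{frequency} is $f_i=q_i/z$, the rate at which she would start reservations if she were alone. From $z=1-q_i+q_i\kappa_i$ and $q_i\kappa_i=\alpha_iz$ we get
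\begin{equation}\label{eq:fq}
f_i=\frac{\alpha_i}{\kappa_i}\in\Big[\frac{\alpha_i}{k},\alpha_i\Big],
\qquad
q_i=\frac{f_i}{1-\alpha_i+f_i}\in[f_i,\alpha_i].
\end{equation}
For any vector $f\in\prod_i[\alpha_i/k,\alpha_i]$, define $q_i$ by~\eqref{eq:fq}. Write $f(S)=\sum_{i\in S}f_i$, $F=f([n])$ and $Q(S)=1-\prod_{i\in S}(1-q_i)$. For nonempty $S\subseteq[n]$ let
\begin{equation}\label{eq:lambda}
\Phi_S(f)=1-F+\frac{f(S)}{Q(S)},
\qquad
\lambda(f)=\frac1{\max_{S}\Phi_S(f)},
\qquad
\lambda_1(\alpha,k)=\min_{f\in\prod_i\{\alpha_i/k,\,\alpha_i\}}\lambda(f).
\end{equation}
Taking $S=[n]$ shows that $\lambda(f)\le1$.

\begin{lemma}\label{lem:factor}
The factor $\lambda_1$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\lambda(f)\ge\lambda_1(\alpha,k)$ for every $f\in\prod_i[\alpha_i/k,\alpha_i]$.
\item $\lambda_1(\alpha,k)\ge\rho_k$ and $\lambda_1(\alpha,k)>1/(2-\alpha_{\min})$.
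\item For equal shares, $1/\lambda_1=1+\frac1k\big[\big(1+\frac1{k(n-1)}\big)^n-1\big]^{-1}$. In particular $\lambda_1\to\rho_k$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_S=\prod_{i\in S}\big(1+\frac{f_i}{1-\alpha_i}\big)=\frac1{1-Q(S)}$. Then
\begin{equation}\label{eq:phi}
\Phi_S(f)=1-f([n]\setminus S)+\frac{f(S)}{P_S-1}.
\end{equation}
As a function of one coordinate of $f$, this is a ratio of affine functions with positive denominator, and so it is monotone. Its maximum over the box is therefore attained at a vertex, which proves (i).

For (ii), $q_i\ge f_i$ gives $Q(S)\ge1-e^{-f(S)}$. The function $x/(1-e^{-x})$ is increasing, $x/(e^x-1)$ is decreasing, and $F\ge1/k$. Hence
\[
\Phi_S(f)\le1-F+\frac{F}{1-e^{-F}}=1+\frac{F}{e^F-1}\le\frac1{\rho_k}.
\]
Also $P_S-1\ge f(S)/(1-\alpha_{\min})$, strictly if $|S|\ge2$, while $f([n]\setminus S)>0$ if $|S|=1$. By~\eqref{eq:phi}, $\Phi_S(f)<2-\alpha_{\min}$.

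For (iii), put $c=n/(n-1)$. For $i\in S$, the derivative of~\eqref{eq:phi} in $f_i$ has the sign of $1-1/P_{S\setminus i}-cf(S\setminus i)$. This is at most $\ln P_{S\setminus i}-cf(S\setminus i)\le0$. For $i\notin S$ the derivative is $-1$. So the worst vector has $f_i=1/(nk)$ for all $i$. For that vector $Q(S)$ is concave in $|S|$, so $f(S)/Q(S)$ is largest at $S=[n]$. Substituting in~\eqref{eq:phi} gives the formula.
\end{proof}

\subsection{The mechanism}

Algorithm~\ref{alg:single} first asks each agent for her frequency. From the declared vector $f$ it computes\footnote{This takes polynomial time, because some maximizer of $f(S)/Q(S)$ is a prefix in decreasing order of $f_i/h_i$, where $h_i=-\ln(1-q_i)$. Indeed, let $S^*$ attain the maximum $\theta$. In $f(S)-\theta(1-e^{-h(S)})\le0$, replace $1-e^{-x}$ by its tangent at $h(S^*)$. This gives a lower bound that is affine in the indicator of $S$ and vanishes at $S^*$. It is also maximized by a prefix containing $S^*$, and that prefix attains $\theta$.}
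\[
\lambda=\lambda(f),\qquad \varphi=1-\lambda(1-F)=\lambda\max_S\frac{f(S)}{Q(S)},\qquad y_i=\frac{\lambda f_i}{\varphi}.
\]
Call a round \emph{free} if no earlier reservation covers it. The aim is that a fraction $\varphi$ of the rounds are free, and that agent $i$ wins a fraction $y_i$ of them. By construction, these targets satisfy Border's inequalities:
\begin{equation}\label{eq:border}
\sum_{i\in S}y_i\le Q(S)\qquad\text{for all }S\subseteq[n].
\end{equation}

Besides her credits, each agent has a \emph{deficit} $\Delta_i$ that sets her priority. In a free round let $w_i=\max\{\Delta_i,0\}$, and relabel the agents so that $w_1\ge\dots\ge w_n$, breaking ties by a fixed rule. Let $R_i$ indicate that $i$ makes a valid request. Let $O_i=\prod_{j<i}(1-R_j)$ indicate that the unit is still open when her turn comes. Define
\begin{equation}\label{eq:charge}
u_n=0,\quad u_{i-1}=q_iw_i+(1-q_i)u_i,\quad \gamma_i=\frac{u_i}{w_i},\quad c_i=O_i\big(\gamma_iR_i+(1-\gamma_i)q_i\big),
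\end{equation}
with $\gamma_i=0$ if $w_i=0$. Here $u_i$ is the expected weight of the first requester after $i$ if each $j$ requests independently with probability $q_j$. So $0\le u_i\le w_i$ and $\gamma_i\in[0,1]$. The quantity $c_i$ is the service recorded for agent $i$. It mixes what she won with what she was expected to win.

\begin{algorithm}[t]
\caption{Deficit Priorities with Extension Credits}\label{alg:single}
\KwIn{Horizon $T$, maximum duration $k$, shares $\alpha$}
Each agent selects $f_i\in[\alpha_i/k,\alpha_i]$; compute $q$, $\lambda$ and $y$\;
Set $B_i=\lambda(\alpha_i-f_i)T+\alpha_i\sqrt T$ and $\Delta_i=0$ for all $i$\;
\For{each free round $t$}{
Collect lengths $d_i\in\{0,\dots,k\}$; a request is valid if $1\le d_i\le\min\{B_i+1,\,T-t+1\}$\;
Order the agents by decreasing $\max\{\Delta_i,0\}$\;
The first agent $i$ with a valid request, if any, gets the unit for $d_i$ rounds and pays $d_i-1$ out of $B_i$\;
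Set $\Delta_j\leftarrow\Delta_j+y_j-c_j$ for all $j$, with $c_j$ from~\eqref{eq:charge}\;
}
\end{algorithm}

\begin{tcolorbox}[colback=white]
\textbf{Truthful Policy (one unit):}\\
-- Declare the frequency of the ideal rule.\\
-- In every free round, apply the ideal rule to the current type and submit the resulting length.
\end{tcolorbox}

\subsection{The guarantee}

The mixture in~\eqref{eq:charge} is chosen so that $\sum_iw_ic_i$ does not depend on the requests. This keeps all deficits small on every sample path.

\begin{lemma}\label{lem:deficit}
Whatever the agents do, $\Delta_i\le\sqrt{3T}$ for all $i$ at all times.
\end{lemma}

\begin{proof}
Consider a free round, with the agents relabeled as above. Since $q_i(w_i-u_i)=u_{i-1}-u_i$,
\[
w_ic_i=O_i\big(u_iR_i+q_i(w_i-u_i)\big)=O_iu_{i-1}-O_{i+1}u_i .
\]
The sum over $i$ telescopes to $u_0$. With $w_{n+1}=0$, inequality~\eqref{eq:border} gives
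\[
\sum_iw_ic_i=u_0=\sum_{m=1}^n(w_m-w_{m+1})Q([m])\ge\sum_{m=1}^n(w_m-w_{m+1})\sum_{i\le m}y_i=\sum_iw_iy_i .
\]
The vectors $y$ and $c$ have entries in $[0,1]$. Moreover $\sum_iy_i\le1$ and $\sum_ic_i\le\sum_iO_iR_i+\sum_iq_i\le2$. Hence $\|y-c\|_2^2\le3$. The new weights satisfy $w_i'\le|w_i+y_i-c_i|$, so
\[
\|w'\|_2^2\le\|w\|_2^2+2\langle w,y-c\rangle+3\le\|w\|_2^2+3 .
\]
There are at most $T$ free rounds, and initially $w=0$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $L=1$ and run Algorithm~\ref{alg:single}. If agent $i$ follows the Truthful Policy, then whatever the others declare and do,
\[
\E[U_i]\ge\vstar_iT\left(\lambda_1(\alpha,k)-\frac{5k}{\alpha_i\sqrt T}\right).
\]
\end{theorem}

We follow the agent until either time or her credits run out. If time runs out first, the total supply of credits ensures that about $\varphi T$ rounds were free, and Lemma~\ref{lem:deficit} gives her about $y_i\varphi T=\lambda f_iT$ wins. If her credits run out first, she has already paid for that many wins.

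\begin{proof}
We drop the subscript $i$. We may assume $\alpha\sqrt T\ge2k$, since otherwise the bound is not positive. Let $\tau$ be the first round at whose start the agent has fewer than $k-1$ credits, or $T-k+2$ if that is earlier. Before $\tau$, all her nonzero requests are valid. Over the rounds before $\tau$, let $N$ be the number of free rounds, $W$ her number of wins, $C$ the sum of her terms $c$, and $X$ her total payment.

Her pair $(D,G)$ in round $t$ is independent of the past and of the others' current requests. These determine $O$, $\gamma$, whether $t$ is free, and whether $t<\tau$. All sums below range over free rounds before $\tau$. We have $\E[W]=q\,\E[\sum O]$, and so by Lemma~\ref{lem:pad},
\begin{equation}\label{eq:wald}
\E[U]\ge\E[G]\cdot\E\Big[\sum O\Big]\ge\frac{\vstar z}{q}\,\E[W]=\frac{\vstar}{f}\,\E[W].
\end{equation}
By the same independence,
\[
M_1=W-C=\sum O(1-\gamma)(R-q)
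\qquad\text{and}\qquad
M_2=X-(\kappa-1)W=\sum OR\,(D-\kappa)
\]
are sums of martingale differences. The first satisfies $\E[M_1^2]\le T/4$. For the second, $\mathrm{Var}(D\mid D>0)\le\E[(D-1)^2\mid D>0]\le k(\kappa-1)$, so $\E[M_2^2]\le k(\kappa-1)\E[W]$.

Suppose first that $\tau=T-k+2$. Every round that is not free was paid for with one credit, and there are $\lambda(1-F)T+\sqrt T$ credits in all. Thus $N\ge\varphi T-k-\sqrt T\ge\varphi T-\frac32\sqrt T$. Lemma~\ref{lem:deficit} gives $C\ge yN-\sqrt{3T}$. Since $y\le1$ and $y\varphi=\lambda f$,
\begin{equation}\label{eq:caseA}
\lambda fT-W\le\big(\tfrac32+\sqrt3\big)\sqrt T+|M_1| .
\end{equation}

Otherwise she has fewer than $k-1$ credits at $\tau$. This requires $\kappa>1$, because for $\kappa=1$ she never pays. Let $s=\alpha\sqrt T/2\ge k$. As $\alpha-f=(\kappa-1)f$, her payment satisfies $X\ge(\kappa-1)\lambda fT+s$. Therefore
\begin{equation}\label{eq:caseB}
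\lambda fT-W\le\frac{M_2-s}{\kappa-1}\le\frac{M_2^2}{4s(\kappa-1)} .
\end{equation}

The final bounds in~\eqref{eq:caseA} and~\eqref{eq:caseB} are nonnegative, so their sum bounds $\lambda fT-W$ on every path. (Omit the second if $\kappa=1$.) Taking expectations,
\[
\lambda fT-\E[W]\le4\sqrt T+\frac{k\,\E[W]}{2\alpha\sqrt T}.
\]
If $\E[W]\ge fT$, the theorem follows from~\eqref{eq:wald}. If not, then~\eqref{eq:wald} and $1/f\le k/\alpha$ give
\[
\E[U]\ge\vstar\Big(\lambda T-\frac{4k\sqrt T}{\alpha}-\frac{k\sqrt T}{2\alpha}\Big).
\]
Finally, $\lambda\ge\lambda_1(\alpha,k)$ by Lemma~\ref{lem:factor}(i).
\end{proof}

\section{A Matching Impossibility Result for a Single Resource}\label{sec:hard}

The factor in Theorem~\ref{thm:single} cannot be raised for any shares or any maximum duration, even if types are public.

\begin{theorem}\label{thm:hard}
Let $L=1$. For every $\alpha$ and $k$ there are distributions such that, for every $T$ and every coordinator, some agent has $\E[U_i]\le\lambda_1(\alpha,k)\vstar_iT$. Consequently $\lstar(\alpha,1,k)=\lambda_1(\alpha,k)$, and its infimum over $n$ and $\alpha$ is $\rho_k$.
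\end{theorem}

In the hard instance, each agent's valuable demands all have length $1$ or all have length $k$. Serving everyone uses up rounds, and some set $S$ of agents does not have enough demand in the rounds that remain.

\begin{proof}
Let $f$ and $S$ attain $\lambda_1(\alpha,k)=1/\Phi_S(f)$ in~\eqref{eq:lambda}, so that $\kappa_i=\alpha_i/f_i\in\{1,k\}$. Give agent $i$ type $(1,\kappa_i)$ with probability $q_i$, and type $(0,1)$ otherwise. Then $\vstar_i=\alpha_i$.

Suppose a coordinator achieves $\E[U_i]\ge\lambda\alpha_iT$ for all $i$. It then serves at least $\lambda f_iT$ valuable demands of agent $i$ in expectation. Each covers at least $\kappa_i-1$ later rounds. The expected number of free rounds is thus at most
\[
T-\sum_i\lambda f_i(\kappa_i-1)T=\big(1-\lambda(1-F)\big)T.
\]
Whether a round is free is decided before its types are drawn. So in a free round, some member of $S$ has a valuable demand with probability $Q(S)$, and at most one demand is served. Hence $\lambda f(S)\le Q(S)\big(1-\lambda(1-F)\big)$, which is $\lambda\le1/\Phi_S(f)$. The last sentence of the theorem follows from Theorem~\ref{thm:single} and Lemma~\ref{lem:factor}.
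\end{proof}

\section{Allocating Several Reusable Units}\label{sec:multi}

We now allow any $L$. Let $T\ge3$ and put
\[
\eps=\Big(\frac{nk^2\ln T}{T}\Big)^{1/3},\qquad H=\lceil k/\eps\rceil,\qquad J=\lfloor T/H\rfloor .
\]
We assume $\eps\le1/2$, as our guarantee is vacuous otherwise. In particular $nk\le T$ and $2k\le H\le2k/\eps$. The mechanism runs $J$ \emph{epochs} of $H$ rounds and ignores the leftover rounds.

\subsection{Plans and the mechanism}

Agent $i$ declares a distribution $p_i$ on $\{0,\dots,k\}$. Let $z_i=\sum_dp_i(d)\max\{d,1\}$. We require $p_i$ to be \emph{admissible}, meaning that $\sum_dd\,p_i(d)=\beta_iz_i$. The law of $D$ under her ideal rule is admissible. Her later requests must lie in the support of $p_i$; the principal replaces any disallowed message by a fixed allowed one. A \emph{class} is a pair $c=(i,d)$ with $d\ge1$ and $p_i(d)>0$.

\begin{definition}[Plans]
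A \emph{plan} for the profile $p=(p_1,\dots,p_n)$ draws a random seed and then runs for $H$ rounds. In each round it reads one request per agent and grants some of them, as a function of the seed and the requests so far. The granted reservations must be feasible and end by round $H$.

Class $c=(i,d)$ has an \emph{offer} in a round if the plan would grant agent $i$'s request in that round were it changed to $d$, with the seed and all other requests fixed. Let $O_c\in[0,H]$ count these offers. The plan has \emph{quality} $\lambda\in[0,1]$ if $\E[O_{i,d}]\ge\lambda H/z_i$ for every class, when all requests are drawn independently from $p$.
\end{definition}

Plans involve no incentives. The next two lemmas, proved in Appendix~\ref{sec:app}, supply the ones we need.

\begin{lemma}\label{lem:optplan}
Every admissible profile has a plan of quality at least $\lstar(\alpha,L,k)-k/H$. A plan of maximum quality can be found by a finite linear program.
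\end{lemma}

\begin{lemma}\label{lem:fastplan}
Every admissible profile has a plan of quality at least $\xi_L-3k/H$ that can be built and run in time polynomial in $n$, $L$ and $H$.
\end{lemma}

Fix a plan of quality $\lambda$ for the declared profile. Algorithm~\ref{alg:multi} runs it afresh in every epoch, entering the requests of each round one agent at a time. Let $O_c^{(j)}$ be the number of offers to class $c$ in epoch $j$. We measure the shortfall after $j$ epochs by
\[
\Psi_j=\sum_c\exp\Big(\frac{\eps}{H}\sum_{j'\le j}\big(\sigma_c-O_c^{(j')}\big)\Big),
\qquad\text{where }\ \sigma_{i,d}=\Big(1-\frac\eps2\Big)\frac{\lambda H}{z_i}.
\]
At any point of epoch $j$, the \emph{forecast} $M$ is the expectation of $\Psi_j$ given what has been entered, if everything else is drawn independently as the plan and $p$ prescribe. At agent $i$'s turn, let $M(d)$ be the forecast after entering $d$ for her. Then $M=\sum_dp_i(d)M(d)$.

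The principal estimates $M(d)$ by the average $\widehat M(d)$ of independent simulations of the rest of the epoch. The price of request $d$, which may be negative, is
\begin{equation}\label{eq:price}
\pi(d)=\ln\frac{\widehat M(d)}{\sum_{d'}p_i(d')\widehat M(d')} .
\end{equation}
Given the earlier epochs, any two possible values of $\Psi_j$ are within a factor $e^\eps\le2$ of each other. Hence $|\pi(d)|\le\eps$. There are at most $nT(k+1)\le2T^2$ estimates. By Hoeffding's inequality, $O(n^2T^2\ln T)$ simulations for each ensure that, with probability at least $1-1/T$,
\begin{equation}\label{eq:accurate}
\big|\ln\widehat M(d)-\ln M(d)\big|\le\frac1{2nT}\qquad\text{for all estimates.}
\end{equation}

\begin{algorithm}[t]
\caption{Pseudo-Market with Forecast Prices}\label{alg:multi}
\KwIn{$T$, $k$, $L$, shares $\alpha$, and a plan of known quality for each admissible profile}
Collect admissible declarations $p_1,\dots,p_n$ and set $B_i=\ln T$ for all $i$\;
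\For{each epoch $j=1,\dots,J$}{
Draw a new seed for the plan\;
\For{each round of the epoch}{
Collect requests $d_1,\dots,d_n$ simultaneously\;
\For{$i=1,\dots,n$}{
\eIf{$B_i\ge0$}{
Compute the prices~\eqref{eq:price}, set $B_i\leftarrow B_i-\pi(d_i)$, and enter $d_i$\;
}{
Enter a fresh draw from $p_i$ in place of $d_i$\;
}}
Grant the entered requests that the plan grants\;
}}
\end{algorithm}

An agent is \emph{solvent} while $B_i\ge0$. Once her balance is negative it never changes again.

\begin{tcolorbox}[colback=white]
\textbf{Truthful Policy (several units):}\\
-- Declare the distribution of $D$ under the ideal rule.\\
-- In every round, even while holding a unit, apply the ideal rule to the current type and submit the resulting length.
\end{tcolorbox}

\subsection{Guarantees for several units}

We first show that every class receives nearly its target number of offers, and that a truthful agent can afford to use hers.

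\begin{lemma}\label{lem:market}
In Algorithm~\ref{alg:multi} the following hold.
\begin{enumerate}[label=(\roman*)]
\item Whatever the agents do, with probability at least $1-2/T$ every class $c$ satisfies
\[
\sum_{j\le J}O_c^{(j)}\ge J\sigma_c-\frac{5nH\ln T}{\eps}.
\]
\item Whatever the others do, an agent who follows the Truthful Policy stays solvent with probability at least $1-1/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\in[0,1]$ we have $e^{-\eps x}\le1-\eps(1-\eps/2)x$. So when requests are drawn from $p$, the quality of the plan gives $\E[e^{-\eps O_c/H}]\le e^{-\eps\sigma_c/H}$. It follows that the forecast at the start of epoch $j$, before the seed is drawn, is at most $\Psi_{j-1}$. The forecast at the end of the epoch is $\Psi_j$.

Call the drawing of a seed or the entry of a request a \emph{step}. By the previous paragraph, $\Psi_J/\Psi_0$ is at most the product, over all steps, of the factors by which they change the forecast.

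Let $\Gamma$ be the product of these factors over the seeds and the entries for insolvent agents. Whether a step is of this kind is known before it occurs. Such a step is a fresh draw from the distribution that the forecast assumes, so its factor has conditional mean one. Thus $\E[\Gamma]=1$, and $\Gamma\le T$ with probability at least $1-1/T$.

In every other step an agent pays $\pi(d_i)$. Under~\eqref{eq:accurate}, the logarithm of the factor is at most $\pi(d_i)+\frac1{nT}$. There are at most $nT$ such steps, and each agent's net payment is at most $\ln T+1$. Since $\Psi_0\le nk\le T$, with probability at least $1-2/T$ we have
\[
\ln\Psi_J\le\ln T+\ln T+n(\ln T+1)+1\le5n\ln T .
\]
Each term of $\Psi_J$ obeys the same bound, which proves (i).

(ii) The prices at agent $i$'s turn depend on the past, on other agents' current entries, and on the simulations. They are independent of her current request $D\sim p_i$. By~\eqref{eq:price}, $\sum_dp_i(d)e^{\pi(d)}=1$. So the exponential of her net payment is a martingale with mean one. If she becomes insolvent, its final value exceeds $T$. Markov's inequality completes the proof.
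\end{proof}

\begin{theorem}\label{thm:multi}
Let $T\ge3$ and $\eps=(nk^2\ln T/T)^{1/3}$, and let $L$ and $\alpha$ be arbitrary. Suppose agent $i$ follows the Truthful Policy in Algorithm~\ref{alg:multi}. Whatever the others declare and do:
\begin{enumerate}[label=(\alph*)]
\item with the plans of Lemma~\ref{lem:optplan},
\[
\E[U_i]\ge\vstar_iT\big(\lstar(\alpha,L,k)-16\eps\big);
\]
\item with the plans of Lemma~\ref{lem:fastplan}, the mechanism runs in time polynomial in $n,L,k,T$, and
\[
\E[U_i]\ge\vstar_iT\big(\xi_L-16\eps\big).
\]
\end{enumerate}
In particular, the optimal robustness factor equals $\lstar(\alpha,L,k)$, and it is at least $\xi_L$.
\end{theorem}

\begin{remark}
The error $16\eps$ does not depend on the shares, on $L$, or on the distributions. It does depend on $n$, and it decays more slowly in $T$ than the error in \cite[Theorem~7.2]{BFT23}. We do not claim that this rate is optimal.
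\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For $d\ge1$ let $g(d)=\E\big[G\,\one[D=d]\big]$ under the ideal rule, so that $\sum_dg(d)\ge\vstar_iz_i$. Let $A_d[t]$ indicate that $i$ is solvent at the start of round $t$ and that class $(i,d)$ has an offer in round $t$. If $A_d[t]=1$ and she requests $d$, her request is granted.

Another agent's entry in round $t$ is either his submission or a fresh draw, according to his balance at the start of the round. It does not depend on agent $i$'s current request, even if he comes after her in the order. Hence $A_d[t]$ is independent of her pair $(D,G)$ in round $t$, and
\[
\E[U_i]\ge\sum_dg(d)\,\E\Big[\sum_tA_d[t]\Big].
\]
With probability at least $1-3/T$, both events of Lemma~\ref{lem:market} occur. In that case, using $JH\ge T-H$, $z_i\le k$ and $H\le2k/\eps$, each of her classes satisfies
\[
\frac{z_i}{T}\sum_tA_d[t]\ \ge\ \Big(1-\frac\eps2\Big)\Big(1-\frac HT\Big)\lambda-\frac{10nk^2\ln T}{\eps^2T}\ \ge\ \lambda-\frac\eps2-2\eps^2-10\eps .
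\]
Since $3/T\le3\eps^3$ and $\eps\le1/2$, we get $\E[\sum_tA_d[t]]\ge(\lambda-13\eps)T/z_i$. Therefore $\E[U_i]\ge(\lambda-13\eps)\vstar_iT$. Parts (a) and (b) follow because $k/H\le\eps$. In (b), the principal runs polynomially many simulations of a polynomial-time plan. The last sentence holds because no robustness factor exceeds $\lstar$.
\end{proof}

Finally, the factor in part (b) is the best that holds for all shares and durations. The proof is in Appendix~\ref{sec:app}.

\begin{theorem}\label{thm:erlang}
For $k\ge2$ and $n\ge kL$ agents with equal shares, $\lstar(\alpha,L,k)\le\frac{k}{k-1}\,\xi_L$. Hence, for every $L$,
\[
\inf_{n,\alpha,k}\lstar(\alpha,L,k)=\xi_L.
\]
\end{theorem}

\appendix

\section{Deferred Proofs from Section~\ref{sec:multi}}\label{sec:app}

\subsection{Plans that match the coordinator}

\begin{proof}[Proof of Lemma~\ref{lem:optplan}]
There are finitely many deterministic plans, and every plan is a mixture of them. So the achievable vectors $(\E[O_c])_c$ form a polytope, and maximizing quality is a finite linear program. Let $H'=H-k+1$. By the separating hyperplane theorem, it suffices to show that for all weights $\mu_c\ge0$,
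\begin{equation}\label{eq:dual}
\max_{\text{plans}}\ \sum_c\mu_c\E[O_c]\ \ge\ \lstar H'Z,\qquad\text{where } Z=\sum_{(i,d)}\frac{\mu_{i,d}}{z_i}.
\end{equation}
Indeed, this yields a plan of quality $\lstar H'/H\ge\lstar-k/H$.

Given $\mu$, consider the following instance. Agent $i$ draws $d\sim p_i$. Her type is $(0,1)$ if $d=0$, and $\big(\frac{\mu_{i,d}}{d\,p_i(d)},d\big)$ otherwise. Requesting length $d$ respects her share, because $p_i$ is admissible. Hence $\vstar_i\ge\sum_d\mu_{i,d}/z_i$. So for any $0\le\lambda<\lstar$, there are arbitrarily large horizons $T'$ for which some coordinator obtains expected total utility at least $\lambda T'Z$.

Cut the horizon into $\lceil T'/H'\rceil$ windows of at most $H'$ rounds. For one of them, the demands that start in the window contribute at least $\lambda T'Z/\lceil T'/H'\rceil$ in expectation. Define a plan as follows. Its seed holds the coordinator's coins and a simulation of all rounds before this window. It then passes the actual requests to the coordinator as the types of the window. It grants the nonzero requests that the coordinator serves there, and nothing else. These reservations are feasible and end by round $H$.

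An offer to class $(i,d)$ is independent of agent $i$'s current request. So the plan grants $p_i(d)\E[O_{i,d}]$ requests of this class in expectation, each worth $\mu_{i,d}/p_i(d)$. Thus
\[
\sum_c\mu_c\E[O_c]\ge\frac{\lambda T'Z}{\lceil T'/H'\rceil}.
\]
Letting $T'\to\infty$ and then $\lambda\uparrow\lstar$ gives~\eqref{eq:dual}.
\end{proof}

\subsection{An efficient plan}

For $b\in(0,1)^n$, include each agent $i$ in a random set $S$ independently with probability $b_i$, and condition on $|S|\le L$. Let $m_i=\Pr[i\in S]$, and let $a_i=b_i/(1-b_i)$. The next lemma is essentially due to~\cite{ANN26}.

\begin{lemma}\label{lem:static}
For $0<\delta\le1/2$, one can find $b$ with $b_i<\beta_i$ and $m_i\ge(1-\delta)^2\xi_L\beta_i$ for all $i$, in time polynomial in $n$, $L$ and $1/\delta$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:addable}
\sum_im_i\le\xi_LL\quad\Longrightarrow\quad m_i\ge\xi_Lb_i\ \text{ for all }i.
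\end{equation}
Since $m_i=b_i\Pr[|S\setminus\{i\}|<L]\ge b_i\Pr[|S|<L]$, it is enough to prove $\Pr[|S|=L]\le1-\xi_L$. Let $Y$ be a Poisson variable of mean $L$ conditioned on being at most $L$. Then $\Pr[Y=L]=1-\xi_L$ and $\E[Y]=\xi_LL$.

Suppose that $\Pr[|S|=L]>\Pr[Y=L]$. The ratio $\Pr[|S|=j]/\Pr[Y=j]$ is proportional to $j!\,e_j(a)L^{-j}$, where $e_j$ is the elementary symmetric polynomial. By Newton's inequalities, this ratio is log-concave on $\{0,\dots,L\}$. So it exceeds $1$ exactly on an interval $\{j_0,\dots,L\}$, and
\[
\E|S|-\E[Y]=\sum_j\big(j-j_0+\tfrac12\big)\big(\Pr[|S|=j]-\Pr[Y=j]\big)>0 .
\]
This contradicts $\sum_im_i\le\xi_LL$, and proves~\eqref{eq:addable}.

Next, raising $a_i$ does not raise $m_j$ for $j\ne i$. Let $C_\ell$ be the probability, before conditioning, that at most $\ell$ agents other than $i$ and $j$ are included. Then
\[
\frac{m_j}{1-m_j}=a_j\,\frac{a_iC_{L-2}+C_{L-1}}{a_iC_{L-1}+C_L}.
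\]
The distribution function of a sum of independent Bernoulli variables is log-concave, so $C_{L-2}C_L\le C_{L-1}^2$. Hence the right side is nonincreasing in $a_i$. The formula also shows that an agent's odds $m_j/(1-m_j)$ are proportional to her own $a_j$.

Now set targets $s_i=(1-\delta)\xi_L\beta_i$. Start from $b_i=s_i$, so that $m_i\le s_i$. While some agent has $m_i<(1-\delta)s_i$, raise $a_i$ until $m_i=s_i$. All the inequalities $m_j\le s_j$ are preserved. As $\sum_j\beta_j\le L$, implication~\eqref{eq:addable} gives $b_j\le(1-\delta)\beta_j$ throughout.

Each update multiplies $a_i$ by at least $1/(1-\delta)$. Initially $a_i\ge\beta_i/4$, because $\xi_L\ge1/2$, and always $a_i\le\beta_i/\delta$. So each agent is updated at most $\delta^{-1}\ln(4/\delta)$ times. The marginals can be computed by dynamic programming over the number of included agents.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fastplan}]
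Take $b$ from Lemma~\ref{lem:static} with $\delta=1/H$. Let $D_i\sim p_i$ and $q_i=\Pr[D_i>0]$. Choose $x_i\in(0,1)$ with
\[
\frac{x_i\E[D_i]}{1-x_iq_i}=a_i .
\]
This is possible because $b_i<\beta_i$, and by admissibility the left side rises from $0$ to $\beta_i/(1-\beta_i)\in(0,\infty]$ as $x_i$ goes from $0$ to $1$.

The plan keeps a counter $r_i\in\{0,\dots,k\}$ for each agent. Define weights
\[
\nu_i(0)=1-x_iq_i,\qquad \nu_i(r)=x_i\Pr[D_i\ge r]\quad(r\ge1).
\]
Let $\nu$ be the distribution proportional to $\prod_i\nu_i(r_i)$ on vectors with at most $L$ positive counters. Under $\nu$, the set of positive counters has the law of $S$. So $\nu$ can be sampled by drawing $S$ with the same dynamic program, and then drawing the positive counters independently.

The seed consists of initial counters drawn from $\nu$, which represent no real reservations, and an independent coin of bias $x_i$ for each agent and round. In each round the agents take turns in order. At agent $i$'s turn:
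\begin{itemize}
\item If $r_i\ge2$, decrease $r_i$ by one.
\item If $r_i\le1$, fewer than $L$ other counters are positive, and her coin shows heads, then \emph{invite} her: set $r_i$ to her request $d_i$.
\item Otherwise set $r_i=0$.
\end{itemize}
The plan grants the nonzero requests of invited agents in rounds $1,\dots,H-k+1$.

The plan is feasible. There are never more than $L$ positive counters. An agent who holds a unit in some round has a positive counter after her turn in that round, and she is not invited again until her reservation is over.

When requests are drawn from $p$, every turn preserves $\nu$. To see this, condition on the counters other than $r_i$. If $L$ of them are positive, then $r_i=0$ before and after the turn. Otherwise $r_i$ has law proportional to $\nu_i$. Since $\nu_i(0)+\nu_i(1)=1$, the weight of $0$ after the turn is $1-x_iq_i=\nu_i(0)$. The weight of $r\ge1$ after the turn is $\nu_i(r+1)+x_ip_i(r)=\nu_i(r)$.

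Let $\omega_i$ be the probability under $\nu$ that fewer than $L$ other counters are positive, and let $N_i=\sum_r\nu_i(r)$. In each round, agent $i$ is invited with probability $\omega_ix_i/N_i$, while $m_i=\omega_ix_i\E[D_i]/N_i$. The invitation probability is therefore
\[
\frac{m_i}{\E[D_i]}=\frac{m_i}{\beta_iz_i}\ge\Big(1-\frac1H\Big)^2\frac{\xi_L}{z_i}.
\]
An invitation does not depend on her current request. So in the first $H-k+1$ rounds it is an offer to all her classes. The quality is at least $(1-1/H)^2(1-k/H)\xi_L\ge\xi_L-3k/H$.
\end{proof}

\subsection{The upper bound for several units}

We use Erlang's loss formula, which holds for general service times~\cite{Sev57}, in the following form. Suppose jobs of fixed length $\ell$ arrive at $L$ servers as a Poisson process of rate $L/\ell$, and each is admitted exactly when a server is idle. Then the expected number admitted by time $T$ is $(\xi_L+o(1))LT/\ell$ as $T\to\infty$.

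\begin{proof}[Proof of Theorem~\ref{thm:erlang}]
Let $\beta=L/n\le1/k$. Give every agent type $(1,k)$ with probability $q$ and type $(0,1)$ otherwise, where $\frac{q}{1-q}=\frac{\beta}{k(1-\beta)}$. Requesting exactly the valuable demands uses a fraction $\beta$ of the time, so $\vstar_i=\beta$.

Generate the types from independent Poisson processes of rate $h=-\ln(1-q)$, one per agent. An agent has a valuable demand in round $t$ when her process has a point in $(t-1,t]$. The total rate is
\[
nh\le\frac{nq}{1-q}=\frac{L}{k(1-\beta)}\le\frac{L}{k-1}.
\]
Add independent points to make the total rate exactly $L/(k-1)$.

Fix any feasible allocation. Choose one corresponding point for each valuable demand that it serves, and list these points as $s_1<s_2<\cdots$. Two demands served by the same unit start at least $k$ rounds apart, so their points are more than $k-1$ apart. Among any $L+1$ served demands, two share a unit. Hence $s_j>s_{j-L}+k-1$ for all $j>L$.

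Run the loss system with $\ell=k-1$ on all the points, and let $g_1<g_2<\cdots$ be the admitted ones. Then $g_j$ is the first point after $g_{j-1}$ that, if $j>L$, is also at least $g_{j-L}+k-1$. By induction, $g_j\le s_j$ for all $j$. So the allocation serves no more demands than the loss system admits by time $T$.

Each served demand is worth $k$. The expected total utility is thus at most $\frac{k}{k-1}(\xi_L+o(1))LT$, while $\sum_i\vstar_iT=LT$. This proves the bound on $\lstar$. Letting $k\to\infty$, and using $\lstar\ge\xi_L$ from Theorem~\ref{thm:multi}, gives the infimum.
\end{proof}

\end{document}
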